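# Minimax rates for estimating and sampling the spectrum of a nonstationary Gaussian spatial process

Claude

*Autonomous unpublished manuscript*

SUMMARY

We consider estimation of the spatial spectrum of a nonstationary Gaussian process on $\mathbb R^d$ from one realization. The amplitude has Hölder smoothness $\alpha$ in space. The spectrum has Hölder smoothness $\beta$ in frequency and decays like a power. Errors are measured relative to the spectrum, so the frequency may grow while the width of a region of approximate stationarity stays fixed.

For a prewhitened form of the smoothed spatial periodogram of Fuentes, we obtain finite-sample bounds on the bias and variance at interior points of any sufficiently dense set of sites. Under conditions on the bandwidths and the evaluation points, we also prove joint asymptotic normality.

For known smoothness, we then determine up to constants the minimax error at interior points of a lattice. We also find the least number of sites needed for a prescribed accuracy, among all nonsequential designs, deterministic or random. Errors $\epsilon_j$ in the octaves of frequency, none below an explicit intrinsic limit, cost of order $\sum_j\epsilon_j^{-(2+d/\alpha+d/\beta)}$ sites per region of stationarity. A random clustered design attains this order, and a shrinking lattice does not.

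Key words: Aliasing, evolutionary spectrum, minimax risk, periodogram, sampling design, shrinking asymptotics.

## 1 Introduction

The spatial spectrum $f_x(\omega)$ describes how the variance of a nonstationary process near the location $x$ is distributed over the frequencies $\omega$. Fuentes (n.d.) estimated it by adapting the double-window periodogram of Priestley (1965, 1966) to a planar lattice whose spacing $\Delta$ shrinks while the region grows. Her Theorem 1 gives the asymptotic mean and variance of this estimate, and conditions for two estimates to be uncorrelated.

That theorem leaves three questions open. First, Fuentes regards the width $B$ of a region of stationarity as a geographic quantity that should not grow with the sample. We shall see that consistency is then possible only at high frequencies. The spectrum is small there, so her additive remainders must be replaced by relative ones. Second, the theorem does not say how accurate any estimate can be. Third, the lattice is made to shrink in order to control aliasing, and it is not clear that this is an efficient use of the sites.

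Earlier work treats parts of this problem. For time series in discrete time, Dahlhaus (1997) lets the width grow with the sample. In that framework Neumann and von Sachs (1997) come near the rates of the white noise model over anisotropic classes, and Yang and Zhou (2018) develop simultaneous inference. For stationary processes in continuous space, Kartsioukas, Stoev and Hsing (2023) prove minimax rates on grids. At irregular sites they bound the discretization bias by $O(\Delta^\gamma)$, with $\gamma\le1$, on bounded sets of frequencies. Geoga and Beckman (2025) reduce aliasing at irregular sites by quadrature weights, and Masry (1978) avoids it by Poisson sampling. Stein (1995) and Castruccio (2026) study high frequencies of stationary fields on a fixed domain. Anderes and Stein (2011) estimate local parameters, and Zhu and Stein (2005) compute designs for parametric covariances.

We answer the three questions for Gaussian processes in any dimension, under the conditions A.1–A.3 below, in which $\tau$ is the tail exponent of the spectrum.

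- Theorem 1 is a finite-sample version of the theorem of Fuentes for a prewhitened filter, with relative remainders and a central limit theorem. The sites may be irregular, and the aliasing error is still at most of order $(\Delta\langle\omega\rangle)^\tau$, where $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.
- Theorem 2 gives the minimax error at interior points of a lattice, jointly in $B$, $\omega$ and $\Delta$, with no logarithmic gap.
- Theorem 3 optimizes over nonsequential designs as well as estimates, in all octaves at once.

We know of no earlier matching bounds over all such designs for this problem. One consequence concerns a fixed region and an amplitude with $\alpha>(\tau-d)/2$. A lattice of $N$ sites then gives consistency only at frequencies $o(N^{1/d})$. A good design covers any $o(N)$ high octaves at once, and no design covers more.

Section 2 sets out the model. Section 3 defines the estimate and states Theorems 1 and 2. Section 4 treats the choice of sites, Section 5 gives examples, and Section 6 lists the limitations. All proofs are in the Appendix.

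## 2 Representation of a nonstationary process

### 2.1 Spatial spectra

Let $Y$ be complex Gaussian white noise on $\mathbb R^d$, with $dY(-\xi)=\overline{dY(\xi)}$ and $E|dY(\xi)|^2=d\xi$. We consider the real process
$$Z(x)=\int e^{ix\cdot\xi}\phi(x,\xi)\,dY(\xi),\qquad f_x(\xi)=|\phi(x,\xi)|^2, \tag{1}$$
where the amplitude $\phi$ is measurable and $\phi(x,-\xi)=\overline{\phi(x,\xi)}$.

Fix $\alpha,\beta>0$ and $\tau>d$, and put $m(\xi)=\langle\xi\rangle^{-\tau/2}$. The $C^\alpha$ norm bounds the derivatives of order less than $\alpha$, and the Hölder constants of exponent $\alpha+1-\lceil\alpha\rceil$ of the highest of them. The class $\mathcal F$ consists of the amplitudes that satisfy the following conditions for all $x$ and $\xi$.

**A.1** The function $z\mapsto\phi(Bz,\xi)$ has $C^\alpha(\mathbb R^d)$ norm at most $Mm(\xi)$.

**A.2** The function $z\mapsto f_x(\xi+\langle\xi\rangle z)$ has $C^\beta$ norm at most $Mm(\xi)^2$ on $|z|\le1/2$.

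**A.3** $f_x(\xi)\ge m(\xi)^2/M$.

Under A.1 the process has a continuous version, which we use. For a target frequency $\omega$ we write
$$\lambda=\langle\omega\rangle,\qquad n=B\lambda,\qquad \Lambda=\lambda^{\tau-d}n^{-2\alpha},\qquad p=2+\frac d\alpha+\frac d\beta .$$
The $j$th octave is $\Omega_j=\{\omega:2^j\le\langle\omega\rangle<2^{j+1}\}$, for $j\ge0$. Fourier transforms of filters and measures are taken with the kernel $e^{iu\cdot\xi}$, and $\|\cdot\|$ is the $L^2$ norm.

Positive constants $c,C$ depend only on $d,\alpha,\beta,\tau,M$ and the fixed ingredients of the estimate. They never depend on $B$, $\omega$, $\Delta$ or the sites. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Relation to other approaches

Priestley and Fuentes write the modulation as a Fourier–Stieltjes transform. Suppose that $\phi(x,\xi)/m(\xi)=\int e^{ix\cdot\theta}dH_\xi(\theta)$, with $\int|dH_\xi|$ bounded and $\int|\theta||dH_\xi|\le1/B$. Then A.1 holds with $\alpha=1$, so $B$ plays the part of their characteristic width. The moment condition that Fuentes places on the covariance makes $f_x$ Lipschitz, which corresponds to $\beta=1$ at bounded frequencies. We allow rougher and smoother processes as well. Like those authors, we assume no regularity of the phase of $\phi$ as a function of $\xi$.

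The representation (1) is not unique. The minimax risks below take a supremum over all representations in $\mathcal F$, so they include this ambiguity.

## 3 Estimating the spectrum

### 3.1 Nonparametric estimate

We call the sites $x_l$ *$\Delta$-dense near $x$* if every point within distance $B$ of $x$ lies within $\Delta$ of a site. Fix an integer $k\ge\alpha+\tau$. If $\Delta/B$ is small, there are weights $L_l(u)$, for $|u-x|\le B/2$, such that
$$\sum_l|L_l(u)|\le C,\qquad L_l(u)=0\ \text{ if }|u-x_l|>C\Delta,\qquad \sum_lL_l(u)P(x_l)=P(u) \tag{2}$$
for every polynomial $P$ of degree less than $2k$.

This is local polynomial reproduction (Wendland, 2005, Chapter 3). To obtain it, fix a unisolvent set in the unit cube. Its Lagrange polynomials stay bounded when the nodes move by at most some $c$. Scale the set to cubes of side $\Delta/c$, and move each node to a nearest site. We put $\tilde Z(u)=\sum_lL_l(u)Z(x_l)$.

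The filter $g$ and the window $W$ satisfy the following conditions.

**B.1** $g$ is real, even, infinitely differentiable and supported in the unit ball, and $\Gamma=\hat g$ has $\int\Gamma^2=1$.

**C.1** $W$ is real, even, bounded and supported in the unit ball, with $\int W=1$ and $\int u^\mu W(u)du=0$ for all multi-indices with $0<|\mu|<\alpha$.

For widths $h$ and $\rho$, let $W_\rho(u)=\rho^{-d}W(u/\rho)$ and $\Gamma_h(\theta)=h^{d/2}\Gamma(h\theta)$. Define
$$\psi(u)=\lambda^{-2k}(1-\nabla^2)^k\{h^{-d/2}g(u/h)e^{-i\omega\cdot u}\},\qquad G(\xi)=\hat\psi(\xi)=(\langle\xi\rangle/\lambda)^{2k}\,\Gamma_h(\xi-\omega).$$
The differential operator prewhitens the process, as the differencing in Stein (1995) does. The estimate is
$$\hat f_x(\omega)=\int W_\rho(x-s)|J(s)|^2ds,\qquad J(s)=\int\psi(u-s)\tilde Z(u)\,du. \tag{3}$$
On a lattice we take the weights (2) to be translation invariant. Then (3) has the form of the smoothed spatial periodogram of Fuentes, with a filter that depends on $\omega$.

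When $\beta>2$ we also use Richardson extrapolation. Let $q=\lceil\beta/2\rceil$, and let $\gamma_1,\dots,\gamma_q$ solve $\sum_l\gamma_l=1$ and $\sum_l\gamma_ll^{-2a}=0$ for $1\le a<q$. We write $\bar f_x(\omega)$ for the combination, with coefficients $\gamma_l$, of the estimates (3) with filter widths $lh$. For $\beta\le2$ it equals $\hat f_x(\omega)$.

### 3.2 Shrinking asymptotics for the periodogram

Put
$$v=(h/\rho)^d,\qquad \eta=(h/B)^{2\alpha}\log^2(eh\lambda)+(h\lambda)^d\Lambda+(\Delta\lambda)^\tau,\qquad \kappa=(\rho/B)^{2\alpha}+\eta .$$

**Theorem 1**

*Assume A.1, B.1 and C.1. Let the sites be $\Delta$-dense near $x$, and suppose that, for a small constant $c_0$,*
$$\Delta\le1/\lambda\le h\le\rho\le c_0B. \tag{4}$$

*(i) The mean satisfies*
$$\Big|E\hat f_x(\omega)-\iint W_\rho(x-s)f_s(\xi)G(\xi)^2d\xi\,ds\Big|\le C\lambda^{-\tau}\{(h/B)^{\min(\alpha,1)}+\eta\}.$$

*(ii) The standard deviation of $\hat f_x(\omega)$ is at most $C\lambda^{-\tau}(v^{1/2}+\kappa)$.*

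*(iii) Assume also A.2 and A.3. Consider a sequence of problems with a fixed number of evaluation points $(x_a,\omega_a)$ and common widths $h,\rho$. Suppose that each point satisfies the hypotheses above, with $h\lambda_a\to\infty$, $v\to0$ and $\kappa_a=o(v^{1/2})$. Unless $\phi\ge0$, suppose also that each pair satisfies*
$$|x_a-x_b|=o(B)\qquad\text{or}\qquad h\min_\pm|\omega_a\pm\omega_b|\to\infty. \tag{5}$$
*Then the variables $X_a=v^{-1/2}\{\hat f_{x_a}(\omega_a)-E\hat f_{x_a}(\omega_a)\}/f_{x_a}(\omega_a)$ have covariances $\sigma_{ab}+o(1)$, where*
$$\sigma_{ab}=(2\pi)^d\,(W*W)\Big(\frac{x_a-x_b}\rho\Big)\sum_\pm(\Gamma^2*\Gamma^2)\{h(\omega_a\pm\omega_b)\}.$$
*If the matrix $(\sigma_{ab})$ converges, the vector $(X_a)$ converges in law to the centred normal distribution with the limiting covariance.*

Under A.3 the factor $\lambda^{-\tau}$ is comparable to $f_x(\omega)$, so these are relative bounds. The width $B$ may be fixed or growing. For $d=2$ and $h|\omega|\to\infty$, part (iii) recovers the variance formula of Fuentes. It also supplies the joint normality on which her test of stationarity is based.

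Condition (5) cannot be omitted. Let $S\xi$ be the point of $(2\pi/B)\mathbb Z^d$ nearest to $\xi$, with ties broken symmetrically, and let $\phi(x,\xi)=m(\xi)e^{ix\cdot(S\xi-\xi)}$. Then $f_x=m^2$ and A.1–A.3 hold for large $M$, but $Z$ has period $B$ in each coordinate. On a lattice with $B/\Delta$ an integer, estimates one period apart are identical, however large $B/\rho$ is. Thus separation in space alone does not make the correlation vanish, and part (iii) of the theorem of Fuentes needs a further assumption.

### 3.3 Aliasing and the minimax error

A *design* $\mathcal S$ is a finite set of sites. It may be random, with a law that does not depend on $\phi$, and it is independent of $Z$. Its minimax relative error is
$$R_{\mathcal S}(x,\omega)=\inf_T\sup_{\phi\in\mathcal F}\big[E\{T/f_x(\omega)-1\}^2\big]^{1/2}.$$
Here $T$ ranges over all functions of the sites and the observed values, and the expectation includes the randomness of the design. The estimate $T=0$ shows that $R_{\mathcal S}\le1$. Define
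$$r(\lambda)=\min\big\{1,\ n^{-d/p}+n^{-\beta/(\beta+1)}+\Lambda^{\beta/(\beta+d)}\big\}. \tag{6}$$

**Theorem 2**

*Let $B\ge1$ and $M\ge M_0$, where $M_0$ depends only on $d,\alpha,\beta,\tau$. The following hold for all $x$ and $\omega$.*

*(i) Every design has $R_{\mathcal S}(x,\omega)\ge c\,r(\lambda)$.*

*(ii) Every design that is $\Delta$-dense near $x$ has $R_{\mathcal S}(x,\omega)\le C\{r(\lambda)+(\Delta\lambda)^\tau\}$. When this bound is small, it is attained by $\bar f_x(\omega)$ with the widths (13) below.*

*(iii) If $\mathcal S\subset\Delta\mathbb Z^d$ contains all lattice points within distance $B+\sqrt d\,\Delta$ of $x$, then*
$$R_{\mathcal S}(x,\omega)\asymp\min\{1,\ r(\lambda)+(\Delta\lambda)^\tau\}.$$

Each term has a separate cause. The first term in (6) is sampling error, and has the usual form of an anisotropic rate with $n^d$ observations. The second arises because a phase can displace frequencies by $1/B$. It has larger order than the first exactly when $2/d+1/\alpha<1$, which requires $d\ge3$. The third arises because a rough amplitude can carry power from low frequencies to $\omega$. The remaining term is aliasing, and it is the only one that a better design can remove.

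## 4 Choice of the sampling sites

We now prescribe an accuracy in each octave and ask how many sites are needed to reach it throughout a region.

**Theorem 3**

*Let $B\ge1$ and $M\ge M_0$, and let $D$ be a cube of side at least $B$. Let $\mathcal J$ be a finite set of nonnegative integers, and let $r(2^j)\le\epsilon_j\le1$ for $j\in\mathcal J$. Put*
$$N_*=\frac{|D|}{B^d}\sum_{j\in\mathcal J}\epsilon_j^{-p}.$$

*(i) There is a random design of at most $CN_*$ sites, all within distance $B$ of $D$, such that $R_{\mathcal S}\le C\epsilon_j$ on $D\times\Omega_j$ for every $j\in\mathcal J$.*

*(ii) Suppose that a design of at most $N$ sites, located anywhere in $\mathbb R^d$, has $R_{\mathcal S}\le c\,\epsilon_j$ on $D\times\Omega_j$ for every $j\in\mathcal J$. Then $N\ge cN_*$.*

By Theorem 2(i), the restriction $\epsilon_j\ge r(2^j)$ is necessary up to a constant. Subject to that restriction, the cost of an octave depends only on the accuracy required there. The costs add, so sharing sites between octaves saves at most a constant factor.

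The design in (i) consists of randomly placed patches. Each patch contains a small grid and two independent samples of random sites. The samples give two unbiased quadratures of the same Fourier integral, with the interpolant as a control variate in the manner of Bakhvalov (1959). Their cross product has no aliasing bias.

**Corollary 1**

*Fix $B$, $M$ and $D$ as in Theorem 3, and let $0\le a_N<b_N$ be integers. Designs of at most $N$ sites with*
$$\sup\{R_{\mathcal S}(x,\omega):x\in D,\ 2^{a_N}\le\langle\omega\rangle<2^{b_N}\}\to0$$
*exist if and only if $\alpha>(\tau-d)/2$, $a_N\to\infty$ and $b_N-a_N=o(N)$.*

For a lattice of $N$ sites filling a fixed cube, Theorem 2(iii) requires the much stronger condition $2^{b_N}=o(N^{1/d})$.

## 5 Application

*The planar case.* Take $d=2$ and $\alpha=\beta=1$, as in the setting of Fuentes, and fix $B$. The minimax error on a lattice is of order
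$$\min\{1,\ \lambda^{-1/3}+\lambda^{(\tau-4)/3}+(\Delta\lambda)^\tau\}.$$
The rate changes at $\tau=3$, the exponent of the exponential covariance. For $\tau\ge4$ no design gives consistency over $\mathcal F$.

*The cost of a lattice.* Suppose that a small error $\epsilon\ge r(\lambda)$ is required in one octave. A lattice needs $\Delta\le C\epsilon^{1/\tau}/\lambda$. Since $n^d\ge\epsilon^{-p}$, it then has at least $c|D|B^{-d}\epsilon^{-p-d/\tau}$ sites. This exceeds the optimum by a factor of order at least $\epsilon^{-d/\tau}$. Conversely, take $\epsilon_j=r(2^j)$ for $2^j\le1/\Delta$ in Theorem 3. Then $N_*\le C|D|\Delta^{-d}$. So with the same order of sites as the lattice, one attains $r(\lambda)$ at all frequencies $\lambda\le1/\Delta$.

*Matérn spectra.* Let $\phi=f^{1/2}$ and $f_x(\xi)=a(x)\{b(x)+|\xi|^2\}^{-\tau/2}$. Suppose that $a$ and $b$ are $C^\alpha$ functions of $x/B$, bounded away from zero. Then A.1–A.3 hold for every $\beta$, with a suitable $M$, and all our upper bounds apply. The condition $\alpha>(\tau-d)/2$ says that $\alpha$ exceeds the Matérn smoothness parameter.

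## 6 Conclusions and final remarks

Over the class $\mathcal F$, the prewhitened and extrapolated periodogram has the optimal rate on a lattice, but the lattice itself is not an optimal design.

The results have several limits. They concern Gaussian processes and orders of magnitude, and the widths depend on the parameters of the class. Theorem 1 uses the filters of Section 3.1, which are more special than those allowed by Fuentes. Sequential designs are not covered.

If $\mathcal F$ is restricted to nonnegative amplitudes, our proofs still give all the upper bounds, the lower bounds for sampling error and aliasing, and Theorem 3. The lower bounds for the other two terms of (6) use complex amplitudes, and we do not claim them for that smaller class.

## Appendix: Proofs

Throughout, $\chi$ is a smooth radial function with $0\le\chi\le1$, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$.

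### Proof of Theorem 1:

Since $h\lambda\ge1$, we can write $\psi(u)=h^{-d/2}e^{-i\omega\cdot u}g_*(u/h)$, where $g_*$ is supported in the unit ball and each of its derivatives is bounded by a constant. Hence $\|\psi\|\le C$ and $\int|\psi|\le Ch^{d/2}$.

Put $\Phi(\xi)=h^{d/2}(1+h|\xi-\omega|)^{-K}$, with $K=k+d+1$. For $|\mu|<\alpha$ and $a=1,2$,
$$m(\xi)^a|\partial^\mu G(\xi)|\le C\,m(\omega)^a h^{|\mu|}\Phi(\xi). \tag{7}$$
Indeed, let $t=\langle\xi\rangle/\lambda$, so that $t\le1+h|\xi-\omega|$. A derivative of order $l$ of $t^{2k}$ is at most $Ch^lt^{2k-l}$. Also $m(\xi)^a=m(\omega)^at^{-a\tau/2}$ and $2k-l-a\tau/2\ge0$. The rapid decay of $\Gamma$ and its derivatives gives (7), for this or any larger fixed $K$.

**Lemma 1.** *Let $\nu=\int\psi(u-s)\nu_u\,du$. Suppose that each signed measure $\nu_u$ has total variation at most $C$, is supported within $C\Delta$ of $u$, and annihilates polynomials of degree less than $k$. Then, for all $T>0$,*
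$$|\hat\nu(\xi)|\le Ch^{d/2}(\Delta|\xi|)^k,\qquad \int_{|\xi|\le T}|\hat\nu|^2\le C\min\{(\Delta T)^{2k},(\Delta T)^d\},\qquad \|m\hat\nu\|^2\le C\Delta^\tau .$$

*Proof.* The first bound follows from Taylor's formula. For any $\xi_0$,
$$\hat\nu(\xi)=\sum_\mu\frac{\{i\Delta(\xi-\xi_0)\}^\mu}{\mu!}\int\psi(u-s)b_\mu(u)e^{iu\cdot\xi}du,$$
where $b_\mu(u)=\int\{(y-u)/\Delta\}^\mu e^{i(y-u)\cdot\xi_0}\nu_u(dy)$. By Plancherel's theorem, the integral with index $\mu$ has $L^2$ norm at most $C^{|\mu|+1}$. So $\hat\nu$ has bounded $L^2$ norm on every ball of radius $1/\Delta$.

For $\Delta T\ge1$, covering by such balls gives the second bound. For $\Delta T\le1$, take $\xi_0=0$ and note that $b_\mu=0$ when $|\mu|<k$. The third bound follows by summing over $T=1,2,4,\dots$, because $d<\tau<2k$ and $\Delta\le1$. ∎

From now on $\nu_u=\sum_lL_l(u)\delta_{x_l}-\delta_u$, and $|s-x|\le\rho$. Write $J(s)=\int A_s\,dY$. Let $P_y(\cdot,\xi)$ be the Taylor polynomial of $\phi(\cdot,\xi)$ at $y$, of degree $\lceil\alpha\rceil-1$, and put
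$$A_{s,y}(\xi)=\int\psi(u-s)e^{iu\cdot\xi}P_y(u,\xi)du=e^{is\cdot\xi}\sum_{|\mu|<\alpha}\frac{\partial_s^\mu P_y(s,\xi)}{\mu!}(-i\partial)^\mu G(\xi). \tag{8}$$

**Lemma 2.** *Under A.1 and (4),*

*(a) $\|A_s-A_{s,s}\|^2\le C\lambda^{-\tau}\eta$;*

*(b) $|\langle A_{s,s},A_s-A_{s,s}\rangle|\le C\lambda^{-\tau}\{(h/B)^\alpha+(\Delta\lambda)^\tau\}$;*

*(c) $\|A_{s,s}-A_{s,x}\|^2\le C\lambda^{-\tau}(\rho/B)^{2\alpha}$.*

*Proof.* Both $\psi(\cdot-s)$ and $\nu$ are supported within $Ch$ of $s$. Let $F_\xi(z)$ be $(\phi-P_s)(s+hz,\xi)$ multiplied by a fixed smooth cutoff equal to one for $|z|\le C$. By A.1,
$$\|F_\xi\|_{C^\alpha}\le C(h/B)^\alpha m(\xi).$$

We use three standard facts about a function $F$ of unit $C^\alpha$ norm supported in a fixed ball. For $t\ge1$,
$$|\hat F(\theta)|\le C\langle\theta\rangle^{-\alpha},\qquad \int_{t\le\langle\theta\rangle<2t}|\hat F|^2\le Ct^{-2\alpha},\qquad \sup|F-F^{(t)}|\le Ct^{-\alpha}, \tag{9}$$
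where $F^{(t)}$ has transform $\chi(\theta/t)\hat F(\theta)$. The first two hold because differences of $F$ of order $\lceil\alpha\rceil$ and step $y$ are $O(|y|^\alpha)$. The third follows from Taylor's formula, since the smoothing kernel has integral one and vanishing higher moments.

Now $A_s-A_{s,s}=D_1+D_2+D_3$, where
$$D_1=\int\psi(u-s)F_\xi\Big(\frac{u-s}h\Big)e^{iu\cdot\xi}du,\quad D_2=\int P_s(u,\xi)e^{iu\cdot\xi}\nu(du),\quad D_3=\int F_\xi\Big(\frac{u-s}h\Big)e^{iu\cdot\xi}\nu(du).$$

The first fact in (9), applied to $g_*F_\xi$, gives
$$|D_1|\le Ch^{d/2}(h/B)^\alpha m(\xi)(1+h|\xi-\omega|)^{-\alpha}.$$
Integrate the square separately over $|\xi-\omega|\le\lambda/2$, where $m^2\le C\lambda^{-\tau}$, and over the complement, where we use $\|m\|\le C$. This gives
$$\|D_1\|^2\le C\lambda^{-\tau}(h/B)^{2\alpha}\{\log(eh\lambda)+(h\lambda)^{d-2\alpha}\}+Ch^dn^{-2\alpha}\le C\lambda^{-\tau}\eta,$$
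since $h^dn^{-2\alpha}=\lambda^{-\tau}(h\lambda)^d\Lambda$.

The polynomial $P_s$ is a combination of the monomials $\{(\cdot-s)/h\}^\mu$, $|\mu|<\alpha$, with coefficients bounded by $Cm(\xi)$. By (2), the product of $\nu_u$ with such a monomial satisfies the hypotheses of Lemma 1. Therefore
$$\|D_2\|^2\le C\Delta^\tau,\qquad |D_2|\le Ch^{d/2}(\Delta|\xi|)^km(\xi). \tag{10}$$

In $D_3$, replace $F_\xi$ by $F_\xi^{(h/\Delta)}$. The total variation of $\nu$ is at most $Ch^{d/2}$, so by (9) the change has norm at most $Ch^{d/2}(\Delta/B)^\alpha$. In what remains, apply Fourier inversion and split into shells $t\le\langle\theta\rangle<2t$, with $t=1,2,4,\dots$ and $t\le2h/\Delta$. By (9) and the Cauchy–Schwarz inequality, one shell contributes a squared norm at most
$$C(h/B)^{2\alpha}t^{-2\alpha}\int m(\xi)^2\int_{|\theta|\le2t}|\hat\nu(\xi+\theta/h)|^2d\theta\,d\xi .$$
For $|\xi|\le4t/h$, Lemma 1 bounds the inner integral by $Ch^d(t\Delta/h)^{2k}$. For $|\xi|>4t/h$ we have $m(\xi)\le Cm(\xi+\theta/h)$, so that part of the double integral is at most $Ct^d\Delta^\tau$. Summing the norms over $t$, and using $k>\alpha$ and $\Delta^\tau\le\Delta^d$, we find
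$$\|D_3\|\le Ch^{d/2}(\Delta/B)^\alpha+C(h/B)^\alpha\Delta^{\tau/2}\log(eh/\Delta).$$
Since $\Delta\lambda\le1$, we have $\Delta/B\le1/n$ and $\Delta^{\tau/2}\log(eh/\Delta)\le C\lambda^{-\tau/2}\log(eh\lambda)$. This proves (a).

For (b), formulas (7) and (8) give $m|A_{s,s}|\le C\lambda^{-\tau}\Phi$. Also $|D_1|+|D_3|\le Ch^{d/2}(h/B)^\alpha m$. Combine these with (10) and $|\xi|\le\lambda(1+h|\xi-\omega|)$, and integrate.

For (c), use (7) and (8) with $|\partial_s^\mu(\phi-P_x)(s,\xi)|\le CB^{-\alpha}\rho^{\alpha-|\mu|}m(\xi)$ and $h\le\rho$. ∎

**Proof of part (i):**

We have $E|J(s)|^2=\|A_s\|^2$. By Lemma 2(a) and (b), this differs from $\|A_{s,s}\|^2$ by at most $C\lambda^{-\tau}\{(h/B)^\alpha+\eta\}$. By (7) and (8),
$$A_{s,s}=e^{is\cdot\xi}\phi(s,\xi)G+O(\lambda^{-\tau/2}\Phi\,h/B).$$
So $\|A_{s,s}\|^2=\int f_sG^2+O(\lambda^{-\tau}h/B)$. Integration against $W_\rho(x-s)$ gives (i).

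**Proof of part (ii):**

For two families of kernels $U_s,V_s$, define
$$Q(U,V)=\int W_\rho(x-s)\Big(\int U_sdY\Big)\overline{\Big(\int V_sdY\Big)}ds,\qquad \mathcal K(\xi,\zeta)=\int W_\rho(x-s)U_s(\xi)\overline{V_s(\zeta)}ds.$$
By the formula for Gaussian fourth moments, two such statistics satisfy
$$\operatorname{cov}(Q,Q')=\langle\mathcal K,\mathcal K'\rangle+\langle\mathcal K,\tilde{\mathcal K}'\rangle,\qquad \tilde{\mathcal K}'(\xi,\zeta)=\mathcal K'(-\zeta,-\xi). \tag{11}$$
In particular $\operatorname{var}Q\le2\|\mathcal K\|^2$. We always have $\|\mathcal K\|\le C\sup_s\|U_s\|\sup_s\|V_s\|$. If $U_s(\xi)=b(s)e^{is\cdot\xi}H(\xi)$, Plancherel's theorem in $s$ gives the better bound
$$\|\mathcal K\|\le C\rho^{-d/2}\sup|b|\,\sup|H|\,\sup_s\|V_s\|.$$

Write $A_s=A^0_s+A^1_s+A^2_s$, where
$$A^0_s=e^{is\cdot\xi}\phi(x,\xi)G,\qquad A^1_s=A_{s,x}-A^0_s,\qquad A^2_s=A_s-A_{s,x}.$$
By (7) and (8), $A^0$ and $A^1$ are sums of boundedly many terms of the product form above, with $|H|\le C\lambda^{-\tau/2}\Phi$. We have $b=1$ for $A^0$ and $|b|\le C\rho/B$ for $A^1$. Lemma 2 gives $\|A^2_s\|^2\le C\lambda^{-\tau}\kappa$.

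Put $Q^0=Q(A^0,A^0)$. Expand $\hat f_x(\omega)=Q(A,A)$, and use the better bound on every term except $Q(A^2,A^2)$. Then
$$\operatorname{sd}(Q^0)\le C\lambda^{-\tau}v^{1/2},\qquad \operatorname{sd}\{\hat f_x(\omega)-Q^0\}\le C\lambda^{-\tau}\{v^{1/2}(\rho/B+\kappa^{1/2})+\kappa\}. \tag{12}$$
This proves (ii).

**Proof of part (iii):**

The hypotheses imply $\kappa_a\to0$ and $\rho/B\to0$. By (12) we may replace each estimate by its $Q^0_a$, whose kernel is
$$\mathcal K_a(\xi,\zeta)=\phi(x_a,\xi)G_a(\xi)\,\overline{\phi(x_a,\zeta)}G_a(\zeta)\,e^{ix_a\cdot(\xi-\zeta)}\hat W\{\rho(\xi-\zeta)\}.$$
The kernel $\tilde{\mathcal K}_a$ is obtained by changing $\omega_a$ to $-\omega_a$, so it suffices to evaluate the first term of (11). Put $f_a=f_{x_a}(\omega_a)$ and $H=\phi(x_a,\cdot)\overline{\phi(x_b,\cdot)}G_aG_b/(f_af_b)^{1/2}$. Then
$$\frac{\langle\mathcal K_a,\mathcal K_b\rangle}{f_af_b}=\iint H(\xi)\overline{H(\zeta)}e^{i(x_a-x_b)\cdot(\xi-\zeta)}\hat W\{\rho(\xi-\zeta)\}^2d\xi\,d\zeta .$$
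By Young's inequality, this quadratic form in $H$ has norm at most $C\rho^{-d}$.

Uniformly in $\xi$,
$$|\phi(x_a,\xi)|G_a(\xi)/f_a^{1/2}=\Gamma_h(\xi-\omega_a)+o(1)\Phi_a(\xi).$$
Where $h|\xi-\omega_a|$ is bounded, this follows from A.2, A.3 and $h\lambda_a\to\infty$. Elsewhere it follows from (7) with $K+1$ in place of $K$.

Let $H_0=\Gamma_h(\cdot-\omega_a)\Gamma_h(\cdot-\omega_b)$. Then $\|H_0\|\le Ch^{d/2}$, and $\|H-H_0\|=o(h^{d/2})$ in each of the permitted cases:

- If $\phi\ge0$, this is immediate from the last display.
- If $|x_a-x_b|=o(B)$, then A.1 shows that $\phi(x_a,\cdot)\overline{\phi(x_b,\cdot)}$ differs from its modulus by $o(m^2)$, and the same argument applies.
- If the frequencies are separated as in (5), both $H$ and $H_0$ are $O(\Phi_a\Phi_b)$, which has norm $o(h^{d/2})$.

Replacing $H$ by $H_0$ therefore costs $o(v)$. Substitute $\xi=\zeta+\theta/\rho$, and note that
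$$\int H_0(\zeta+\theta/\rho)H_0(\zeta)d\zeta=h^d\big[(\Gamma^2*\Gamma^2)\{h(\omega_a-\omega_b)\}+O\{\min(1,|\theta|h/\rho)\}\big].$$
Dominated convergence and $\int\hat W(\theta)^2e^{iy\cdot\theta}d\theta=(2\pi)^d(W*W)(y)$ give the stated covariance.

Finally, the operator with kernel $\mathcal K_a$ has norm at most $C\sup|\phi(x_a,\cdot)G_a|^2\sup|W_\rho|\le Cf_av$. Diagonalizing the symmetrized operator, we can write any fixed real combination of the normalized $Q^0_a$ as $\sum_le_l(N_l^2-1)$. Here the $N_l$ are independent standard normal variables, $\sum e_l^2=O(1)$ and $\max|e_l|=O(v^{1/2})$. Its log characteristic function at $t$ is $-t^2\sum e_l^2+o(1)$, which proves joint normality. ∎

Write $J^{\rm full}$, $\hat f^{\rm full}$ and $\bar f^{\rm full}$ for the quantities obtained with $Z$ in place of $\tilde Z$. For them $D_2=D_3=0$, so Theorem 1 holds with $\Delta=0$.

### Proof of Theorem 2:

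**Proof of part (i):**

We use the two-point method (Tsybakov, 2009, Chapter 2). Suppose that two amplitudes in $\mathcal F$ give laws of the data at total variation distance at most $1/2$, and that their spectra at $(x,\omega)$ differ by at least $\delta\lambda^{-\tau}$. Since both spectra are at most $M\lambda^{-\tau}$ there, $R_{\mathcal S}(x,\omega)\ge c\delta$.

Call a perturbation $f_x-m^2$ *admissible at level $\epsilon\le1$* if it is at most $m^2/2$ in modulus and
$$|\partial_\xi^\mu(f_x-m^2)|\le C\epsilon^{1-|\mu|/\beta}\langle\xi\rangle^{-\tau-|\mu|},\qquad|\mu|\le\lceil\beta\rceil .$$
It then satisfies A.3, and it satisfies A.2 by interpolation between the two highest orders. Below, $c_1$ and $c_2$ are small constants. The constants in the constructions do not depend on $M$, so all the amplitudes lie in $\mathcal F$ once $M\ge M_0$.

*Sampling error.* Fix a real Schwartz function $a$ with $a(0)=1$, whose transform is supported in the ball of radius $1/8$. For $z=(x_z,\omega_z)$ with $\omega_z\in\Omega_j$, and for $(B2^j)^{-d/p}\le\epsilon\le1$, put
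$$\rho=B\epsilon^{1/\alpha},\qquad w=2^j\epsilon^{1/\beta}/8,\qquad a_z(u)=a\Big(\frac{u-x_z}\rho\Big),\qquad b_z(\xi)=\sum_\pm\chi\Big(\frac{\xi\pm\omega_z}w\Big).$$
The amplitude $\phi_z(u,\xi)=m(\xi)\{1+c_1\epsilon a_z(u)b_z(\xi)\}$ satisfies A.1, and its perturbation is admissible at level $\epsilon$. At $z$ its spectrum exceeds $m^2$ by at least $c_1\epsilon m^2$.

Write $a_z(u)=\int\tilde a_z(\zeta)e^{iu\cdot\zeta}d\zeta$. The function $\tilde a_z$ is supported in $|\zeta|\le1/(8\rho)\le w$. Define an operator on $L^2$ by
$$(T_zy)(\xi)=b_z(\xi)m(\xi)\int\tilde a_z(\zeta)\frac{y(\xi+\zeta)}{m(\xi+\zeta)}d\zeta .$$
With $m_u(\xi)=m(\xi)e^{iu\cdot\xi}$, we have $T_zm_u=a_z(u)b_zm_u$. Hence the kernel of $Z(u)$ is $m_u$ under the amplitude $m$, and $(I+c_1\epsilon T_z)m_u$ under $\phi_z$.

**Lemma 3.** *For a design with sites $x_l$, let $\Pi$ be the orthogonal projection onto the span of the $m_{x_l}$. The total variation distance between the laws of the data under $m$ and $\phi_z$ is at most $10c_1\epsilon\,(E\|T_z\Pi\|_{\rm HS}^2)^{1/2}$, where HS denotes the Hilbert–Schmidt norm.*

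*Proof.* Condition on the sites. The $m_{x_l}$ are linearly independent and have a real Gram matrix. An invertible real transformation therefore makes the data $N(0,I)$ under $m$. Under $\phi_z$ they become $N(0,I+\Sigma)$, where $\|\Sigma\|_{\rm HS}\le2t+t^2$ and $t=c_1\epsilon\|T_z\Pi\|_{\rm HS}$.

If $t\le1/10$, the Kullback–Leibler divergence is at most $\|\Sigma\|_{\rm HS}^2/2$, and Pinsker's inequality bounds the distance by $10t$. For $t>1/10$ that bound is trivial. Average over the design and use Jensen's inequality. ∎

Now take $z=(x,\omega)$ and $\epsilon=(B2^j)^{-d/p}$. From the kernel of $T_z$,
$$\|T_z\|_{\rm HS}^2\le C(w\rho)^d\le C\epsilon^{-2}.$$
For small $c_1$ the distance is at most $1/2$, and so $R_{\mathcal S}(x,\omega)\ge cn^{-d/p}$.

*Displacement of frequencies.* We use the fact that a phase linear in space transports the spectral measure, as in Anderes and Guinness (2016). Let $\epsilon=n^{-\beta/(\beta+1)}$. Choose $w$ equal to $c_2\lambda\epsilon^{1/\beta}$ or to one third of it, so that $2|\omega|\notin[w/2,w]$. Put
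$$V(\xi)=c_1\epsilon\sum_\pm(\xi\pm\omega)\chi\Big(\frac{\xi\pm\omega}w\Big),\qquad S(\xi)=\xi+V(\xi).$$
For small $c_1$, the map $S$ is an odd diffeomorphism. By a change of variables, the amplitude
$$\phi(u,\xi)=m\{S(\xi)\}\{\det S'(\xi)\}^{1/2}e^{iu\cdot V(\xi)}$$
gives exactly the same covariance as $m$. It satisfies A.1 because $B|V|\le Cn\epsilon^{1+1/\beta}=C$. Its perturbation is admissible because $|\partial^\mu V|\le Cc_1\epsilon w^{1-|\mu|}$.

By the choice of $w$, the Jacobian matrix $V'(\omega)$ is $c_1\epsilon I$ or $2c_1\epsilon I$, and $|V(\omega)|\le c_1\epsilon w$. For small $c_2$,
$$\log\{f_x(\omega)/m(\omega)^2\}\ge\log(1+c_1\epsilon)-Cc_1\epsilon w/\lambda\ge c_1\epsilon/4 .$$
Hence $R_{\mathcal S}(x,\omega)\ge c\epsilon$.

*Transfer of power from low frequencies.* Let
$$\epsilon=\min\{1,\Lambda^{\beta/(\beta+d)}\},\qquad w=c_2\lambda\epsilon^{1/\beta},\qquad t=(c_1\epsilon w^d\lambda^{-\tau})^{1/2}.$$
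Then $t\le n^{-\alpha}\le1$. Let $\zeta$ have density $\pi_0$ proportional to $\chi\{(\cdot-\omega)/w\}$, and let $\vartheta$ be independent of it and uniform on $[0,2\pi]$. For $\xi$ in the half-space $\xi_1>0$, define a random function of $u$ by
$$\Psi(u,\xi)=\exp[it\sin\{u\cdot(\zeta-\xi)+\vartheta\}]$$
with probability $\chi(\xi)$, and by $\Psi(u,\xi)=1$ otherwise.

The Fourier coefficients $b_l$ of $y\mapsto e^{it\sin y}$ are Bessel functions of $t$. They satisfy
$$\sum_lb_l^2=1,\qquad|b_l|\le(t/2)^{|l|}/|l|!,\qquad b_1\ge t/4,\qquad1-b_0^2\le t^2.$$
Averaging over $\vartheta$ shows that
$$2\operatorname{Re}\int_{\xi_1>0}e^{i(u-u')\cdot\xi}E\{\Psi(u,\xi)\overline{\Psi(u',\xi)}\}m(\xi)^2d\xi$$
is the stationary covariance with spectral density
$$f^*(\theta)=\{1-(1-b_0^2)\chi(\theta)\}m(\theta)^2+\sum_{l\ne0}b_l^2\{\pi_l(\theta)+\pi_l(-\theta)\},$$
where
$$\pi_l(\theta)=\int_{\xi_1>0}|l|^{-d}\pi_0\Big(\frac{\theta-(1-l)\xi}l\Big)\chi(\xi)m(\xi)^2d\xi .$$

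Each $\pi_l$ is supported in $\langle\theta\rangle\le C|l|\lambda$ and satisfies $|\partial^\mu\pi_l|\le Cw^{-d-|\mu|}$. The factorial decay of $b_l$ then shows that $f^*-m^2$ is admissible at level $\epsilon$. So $(f^*)^{1/2}\in\mathcal F$. Since $\pi_1$ is a constant multiple of $\pi_0$, and $\lambda^{-\tau}\le c_2^dw^{-d}$, we have for small $c_2$
$$f^*(\omega)-m(\omega)^2\ge ct^2w^{-d}-t^2\lambda^{-\tau}\ge c\epsilon\lambda^{-\tau}.$$

It remains to produce the same covariance from a nonrandom amplitude of modulus $m$. We remove the randomization in the spirit of Dvoretzky, Wald and Wolfowitz (1951). Write $\Psi(u,\xi)=\Psi(u,\xi,U)$, measurably, with $U$ uniform on $[0,1]$. Tile the half-space by cubes $\mathcal Q$ of side $1/B$. The measure $m^2d\xi$ on $\mathcal Q$ is finite and has no atoms. Hence there is a measurable map $\xi\mapsto(S\xi,U\xi)\in\mathcal Q\times[0,1]$ that carries it to its product with Lebesgue measure. Put
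$$\phi(u,\xi)=m(\xi)e^{iu\cdot(S\xi-\xi)}\Psi(u,S\xi,U\xi),\qquad\xi_1>0.$$
Extend $\phi$ by conjugate symmetry, and put $\phi=m$ on $\xi_1=0$.

This amplitude gives the covariance above and has $|\phi|=m$. Moreover $B|S\xi-\xi|\le\sqrt d$, and the $C^\alpha$ norm of $z\mapsto\Psi(Bz,S\xi,U\xi)$ is at most $C(1+tn^\alpha)\le C$. Thus $\phi\in\mathcal F$. The amplitudes $\phi$ and $(f^*)^{1/2}$ give the same law, so $R_{\mathcal S}(x,\omega)\ge c\epsilon$. The three bounds together prove (i).

**Proof of part (ii):**

Let $\omega\in\Omega_j$, so that $r(\lambda)\asymp r(2^j)$. Let $\epsilon\ge r(2^j)$, and suppose that $\epsilon$ is below a small constant and $\Delta\lambda\le1$. Choose
$$h=2^{-j}\epsilon^{-1/\beta},\qquad\rho=B\epsilon^{1/\alpha}. \tag{13}$$
The three terms of (6) give, in turn,
$$v\le\epsilon^2,\qquad h/B\le\epsilon,\qquad(h\lambda)^d\Lambda\le C\epsilon.$$
Thus (4) holds for each width $lh$, $l\le q$. Also $(h/B)^\alpha\le(\rho/B)^\alpha=\epsilon$, so $\kappa\le C\{\epsilon+(\Delta\lambda)^\tau\}$. The bounds in Theorem 1(i) and (ii) are therefore at most $C\lambda^{-\tau}\{\epsilon+(\Delta\lambda)^\tau\}$.

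By A.1, C.1 and (7), replacing $f_s$ by $f_x$ in the mean costs at most $C\lambda^{-\tau}\epsilon$. Next,
$$\int f_xG^2=\int F\Big(\frac z{h\lambda}\Big)\Gamma(z)^2dz,\qquad F(z)=f_x(\omega+\lambda z)\Big(\frac{\langle\omega+\lambda z\rangle}\lambda\Big)^{4k}.$$
The function $F$ differs from its Taylor polynomial at zero, of degree $\lceil\beta\rceil-1$, by at most $C\lambda^{-\tau}|z|^\beta(1+|z|)^{4k}$. This follows from A.2 for $|z|\le1/2$, and from $f_x\le Cm^2$ elsewhere.

The constant term is $f_x(\omega)$. The odd terms integrate to zero, and extrapolation cancels the other even terms. The remainder contributes $O\{\lambda^{-\tau}(h\lambda)^{-\beta}\}=O(\lambda^{-\tau}\epsilon)$. By A.3,
$$\big[E\{\bar f_x(\omega)/f_x(\omega)-1\}^2\big]^{1/2}\le C\{\epsilon+(\Delta\lambda)^\tau\}. \tag{14}$$
Take $\epsilon=r(2^j)$. If this is not small, or if $\Delta\lambda>1$, use the estimate zero.

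**Proof of part (iii):**

The upper bound follows from (ii). In view of (i), only the aliasing lower bound remains. Choose $\theta\in(2\pi/\Delta)\mathbb Z^d$ with $8\lambda\le|\theta|\le8\lambda+2\pi/\Delta$. Put
$$b(\xi)=c_1|\theta|^{-\tau}\chi(4\xi/|\theta|),\qquad f^*=m^2+b-\tfrac12b(\cdot-\theta)-\tfrac12b(\cdot+\theta).$$
The perturbation is even and admissible at level one. Its Fourier transform is $\hat b(u)(1-\cos\theta\cdot u)$, which vanishes on $\Delta\mathbb Z^d$. So $m$ and $(f^*)^{1/2}$ give the same law to the data. Their spectra at $\omega$ differ by
$$c_1|\theta|^{-\tau}\ge c\lambda^{-\tau}\min\{1,(\Delta\lambda)^\tau\}.$$
The two-point bound completes the proof. ∎

### Proof of Theorem 3:

**Proof of part (i):**

We construct a design for each octave and take the union. If $\epsilon=\epsilon_j$ exceeds a small constant, we use no sites and the estimate zero. Otherwise take $h,\rho$ from (13) and put $\Delta=2^{-j-1}$. Let $\tilde Z$ be the interpolant from $\Delta\mathbb Z^d$, and let $D^+$ be the cube obtained by extending $D$ by $\rho$ on every side. Put
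$$N_1=\lceil|D^+|\rho^{-d}\epsilon^{-2}\rceil,\qquad N_2=\lceil\epsilon^{-d/\beta}\rceil .$$

Draw $N_1$ independent uniform centres $s_a$ in $D^+$. Around each centre, observe the lattice points within distance $qh+C\Delta$. Observe also two independent samples, each of $N_2$ independent uniform points in the ball of radius $qh$. The samples for different centres are independent. The number of sites is at most
$$CN_1N_2\le C|D|B^{-d}\epsilon^{-p},$$
and they lie within distance $C\rho\le B$ of $D$.

Fix $x\in D$, $\omega\in\Omega_j$ and one of the filter widths $lh$. Let $V$ be the volume of a sampling ball, so that $V/N_2\le C\lambda^{-d}$. Put $Z^\circ=Z-\tilde Z$. From the first sample $(U_b)$ around a centre $s$, form
$$J'(s)=J(s)+\frac V{N_2}\sum_b\psi(U_b-s)Z^\circ(U_b),$$
and form $J''(s)$ from the second sample in the same way. Both use only observed values. Given $Z$ and $s$, they are independent, each has mean $J^{\rm full}(s)$, and
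$$E\{|J'(s)|^2\mid Z,s\}\le|J^{\rm full}(s)|^2+C\lambda^{-d}\int|\psi(u-s)|^2Z^\circ(u)^2du. \tag{15}$$

Expand $\phi$ in its Taylor polynomial at $u$ and use (2). The kernel of $Z^\circ(u)$ is then bounded by $Cm(\xi)[\min\{1,(\Delta|\xi|)^k\}+(\Delta/B)^\alpha]$. Since $\Lambda\le C$,
$$EZ^\circ(u)^2\le C\{\Delta^{\tau-d}+(\Delta/B)^{2\alpha}\}\le C\lambda^{d-\tau}.$$
The proof of Theorem 1(i) gives $E|J^{\rm full}(s)|^2\le C\lambda^{-\tau}$. Apply Minkowski's inequality to (15), and bound Gaussian fourth moments by second moments. For each fixed $s$ we obtain $E|J'(s)J''(s)|^2\le C\lambda^{-2\tau}$.

Following the Monte Carlo evaluation of the window integral suggested by Fuentes, put
$$\hat f^{\,*}=\frac{|D^+|}{N_1}\sum_aW_\rho(x-s_a)\operatorname{Re}\{J'(s_a)\overline{J''(s_a)}\}.$$
Given $Z$, this is an average of independent, identically distributed terms with mean $\hat f^{\rm full}_x(\omega)$. Hence
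$$E\{\hat f^{\,*}-\hat f_x^{\rm full}(\omega)\}^2\le C\frac{|D^+|}{N_1}\lambda^{-2\tau}\int W_\rho^2\le C\epsilon^2\lambda^{-2\tau}.$$
Combine the $q$ widths with the coefficients $\gamma_l$. By (14) with $\Delta=0$, the relative error of $\bar f^{\rm full}_x(\omega)$ is at most $C\epsilon$. So the same is true of the combination.

**Proof of part (ii):**

For each $j\in\mathcal J$, use the amplitudes $\phi_z$ of Lemma 3 with $\epsilon=\epsilon_j$, and call their widths $\rho_j$ and $w_j$. Let $\mathcal Z_j$ be the product of a maximal $\rho_j$-separated subset of $D$ and a maximal $w_j$-separated subset of $\Omega_j$. A comparison of volumes gives
$$\#\mathcal Z_j\ge c|D|B^{-d}\epsilon_j^{-d/\alpha-d/\beta}. \tag{16}$$

We claim that for every $y\in L^2$,
$$\sum_{j\in\mathcal J}\sum_{z\in\mathcal Z_j}\|T_zy\|^2\le C\|y\|^2. \tag{17}$$
Fix $j$ and one of the chosen frequencies $\omega$. Let $O_\omega$ be the set of points within $2w_j$ of $\omega$ or $-\omega$. If $\omega_z=\omega$, then $T_zy$ depends only on the restriction of $y$ to $O_\omega$, and $m\asymp m(\omega)$ there. Under the Fourier transform, the integral operator with kernel $\tilde a_z$ becomes multiplication by $a_z$. Therefore
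$$\sum_{z:\,\omega_z=\omega}\|T_zy\|^2\le C\sup_u\sum_{z:\,\omega_z=\omega}a_z(u)^2\int_{O_\omega}|y|^2\le C\int_{O_\omega}|y|^2 .$$
The last step holds because the locations are $\rho_j$-separated and $a$ decays rapidly.

Within one octave, the sets $O_\omega$ have bounded overlap by separation. They lie in $\{\tfrac342^j\le\langle\xi\rangle\le\tfrac942^j\}$, so the overlap is also bounded over all octaves. This proves (17).

The projection $\Pi$ has rank at most $N$. Summing (17) over an orthonormal basis of its range gives
$$\sum_{j\in\mathcal J}\sum_{z\in\mathcal Z_j}E\|T_z\Pi\|_{\rm HS}^2\le CN. \tag{18}$$

Suppose now that $R_{\mathcal S}\le c\epsilon_j$ at $z\in\mathcal Z_j$, with $c$ small. By the two-point bound, the laws under $m$ and $\phi_z$ are at distance greater than $1/2$. Lemma 3 then gives
$$E\|T_z\Pi\|_{\rm HS}^2\ge(20c_1\epsilon_j)^{-2}.$$
Inserting this and (16) in (18) yields $N\ge cN_*$. ∎

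### Proof of Corollary 1:

For fixed $B$, formula (6) shows that $r(2^{a_N})\to0$ exactly when $a_N\to\infty$ and $2\alpha>\tau-d$. These two conditions are therefore necessary, by Theorem 2(i). Assume them. Then $r$ is nonincreasing.

If $b_N-a_N=o(N)$, apply Theorem 3(i) to the octaves $a_N\le j<b_N$, with the common accuracy
$$\max\big[r(2^{a_N}),\{C'(b_N-a_N)/N\}^{1/p}\big].$$
For large $C'$ the design has at most $N$ sites, and its error tends to zero.

Conversely, suppose that the supremum in the corollary is $\delta_N\to0$. Apply Theorem 3(ii) with the common accuracy $\epsilon_N=\max\{r(2^{a_N}),\delta_N/c\}$. It gives $b_N-a_N\le CN\epsilon_N^p=o(N)$. ∎

## References

Anderes, E. and Guinness, J. (2016). A generalized quadratic estimate for random field nonstationarity. arXiv:1603.03496.

Anderes, E. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. *Journal of Multivariate Analysis*, **102**, 506–520.

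Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, **31** (2015), 502–516.

Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Annals of Statistics*, **25**, 1–37.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, **22**, 1–21.

Fuentes, M. (n.d.). Modeling and prediction of nonstationary spatial processes. Manuscript, Statistics Department, North Carolina State University.

Geoga, C. J. and Beckman, P. G. (2025). Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492.

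Kartsioukas, R., Stoev, S. and Hsing, T. (2023). Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.

Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. *IEEE Transactions on Information Theory*, **24**, 173–183.

Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Annals of Statistics*, **25**, 38–76.

Priestley, M. B. (1965). Evolutionary spectra and non-stationary processes. *Journal of the Royal Statistical Society, Series B*, **27**, 204–237.

Priestley, M. B. (1966). Design relations for non-stationary processes. *Journal of the Royal Statistical Society, Series B*, **28**, 228–240.

Stein, M. L. (1995). Fixed-domain asymptotics for spatial periodograms. *Journal of the American Statistical Association*, **90**, 1277–1288.

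Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Yang, J. and Zhou, Z. (2018). Spectral inference under complex temporal dynamics. arXiv:1812.07706.

Zhu, Z. and Stein, M. L. (2005). Spatial sampling design for parameter estimation of the covariance function. *Journal of Statistical Planning and Inference*, **134**, 583–603.
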